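# Stochastic Quasi-Newton Preconditioning Without Noise Amplification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic quasi-Newton methods multiply a noisy gradient by a matrix that changes at every iteration. For smooth, $\mu$-strongly convex problems, Carlon, Espath, and Tempone proved that an expected optimality gap $\epsilon$ is reached in $O(\hat\kappa\,\epsilon^{-1}\log\epsilon^{-1})$ iterations, where $\hat\kappa$ is the preconditioned condition number. We show that the cost of imperfect preconditioning can be added to the cost of the noise instead of multiplying it. With the same gradient oracle, of variance $\sigma^2$, a new method needs $O(\hat\kappa\log\epsilon^{-1}+\sigma^2/(\mu\epsilon))$ iterations, plus an overhead that depends only on $\hat\kappa$. The assumption on the preconditioners is also weaker: each may depend on the current sample and is constrained only along the vector it multiplies. If curvature pairs of bounded relative variance are available, a single-loop method with a fixed step size comes arbitrarily close to the sharp noise term $\sigma^2/(2\mu\epsilon)$. Lower bounds show that both $\epsilon$-dependent terms are optimal.

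## 1. Introduction

Stochastic gradient descent (SGD) minimizes a function using unbiased estimates of its gradient. On smooth, strongly convex problems, its cost has two sources. Ill-conditioning slows the approach to the minimizer, and noise limits the accuracy attainable from a given number of samples.

Quasi-Newton methods address the first source by multiplying each gradient estimate by an approximate inverse Hessian. That matrix also acts on the noise, and when it keeps changing, the amplified errors need not average out. This work shows that a changing preconditioner can nevertheless be used with a noise term that does not depend on it.

### 1.1. Background

Carlon, Espath, and Tempone [1] derived stochastic versions of BFGS and L-BFGS, named S-BFGS and L-S-BFGS, and analyzed the iteration

$$x_{k+1}=x_k-\eta_kH_k\upsilon_k, \tag{1}$$

where $\upsilon_k$ is an unbiased estimate of $\nabla F(x_k)$ with variance at most $\sigma^2$. Their Theorem 1 treats matrices that are fixed before $\upsilon_k$ is drawn and satisfy

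$$\|H_k\|\le\tilde\mu^{-1},\qquad \hat\mu I\preceq H_k^{1/2}\,\nabla^2F(x)\,H_k^{1/2}\preceq\hat LI. \tag{2}$$

The second bound is displayed in [1] at $x=x_k$. The proof there uses it at all points, so we read it that way. With $\hat\kappa=\hat L/\hat\mu$ and initial gap $\Delta_0$, the resulting number of iterations is

$$O\Big(\hat\kappa\Big(1+\frac{\sigma^2}{\hat\mu\tilde\mu\,\epsilon}\Big)\log\frac{\Delta_0}{\epsilon}\Big). \tag{3}$$

Decreasing step sizes, as in Byrd et al. [2] and Bottou, Curtis, and Nocedal [3], remove the logarithm from the noise term but keep its dependence on the preconditioner. Leluc and Portier [4] proved asymptotic normality when $H_k$ converges. More recently, An and Huo [5] showed that the averaged iterates are asymptotically efficient when $H_k$ stabilizes fast enough.

More is known in a fixed metric. Ghadimi and Lan [6] obtained the optimal additive complexity. Li et al. [7] and Jiang and Pananjady [8] proved sharper instance-dependent bounds. Recursive gradient estimators [7, 9] have also been combined with variable matrices for nonconvex problems [10, 11].

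In numerical linear algebra, Axelsson and Vassilevski [12] studied preconditioners that are only required to act well on the vector they receive. Knyazev and Lashuk [13] showed that variable preconditioning can make conjugate gradients as slow as steepest descent.

### 1.2. Contributions

We replace (2) by a weaker directional condition of the type used in [12], and we prove three results.

1. With the oracle of [1] and no further regularity, Theorem 1 gives the complexity
$$O\Big(\hat\kappa\log\frac{\Delta_0}{\epsilon}+\frac{\sigma^2}{\mu\epsilon}+\hat\kappa^3\log^2(2\hat\kappa)\Big).$$
The last term can be dropped if the Hessian varies by at most a constant factor. Under (2) one may take $\mu\ge\hat\mu\tilde\mu$, so the noise term of (3) improves by a factor of order at least $\hat\kappa\log(\Delta_0/\epsilon)$.
2. Theorem 2 reuses the curvature pairs that S-BFGS already computes, a direction suggested in the conclusion of [1]. If their relative variance is bounded, the last iterate of a fixed-step method needs no cubic term. Its noise term is arbitrarily close to $\sigma^2/(2\mu\epsilon)$.
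3. Proposition 1 shows that no schedule of step sizes, batch sizes, and averaging weights gives such bounds for (1), so the iteration must be modified. Proposition 2 shows that both $\epsilon$-dependent terms are optimal.

If a stored matrix is known to satisfy (2) in every direction, one can stop updating it and apply [6] in its metric. This gives an additive bound with $\sqrt{\hat\kappa}$ in place of $\hat\kappa$. The directional condition provides no such matrix, and Proposition 2 rules out that acceleration. To our knowledge, no additive bound was known in this setting.

The main new device is to use a magnified copy of the objective as a mirror map. It draws on the lengthened gradient differences of Xie, Byrd, and Nocedal [14], the extrapolated queries of Arnold et al. [15], and the surrogate mirror maps of Hendrikx et al. [16]. The outer loop is accelerated dual averaging [17], restarted as in [6]. The gradient estimator in Theorem 2 is that of [7, 9]; our contribution there is the analysis for variable preconditioners.

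### 1.3. Problem formulation

Let $F:\mathbb R^d\to\mathbb R$ be twice differentiable, $L$-smooth, and $\mu$-strongly convex, with minimizer $x^*$ and minimum $F^*$. We are given $x_0$, a bound $\Delta_0\ge F(x_0)-F^*$, and a tolerance $0<\epsilon\le\Delta_0/2$.

An oracle call at $x$ returns $\upsilon(x)=\nabla F(x)+e$. Conditionally on the past, $e$ has mean zero and $\mathbb E\|e\|^2\le\sigma^2$. We write

$$V=\sigma^2/\mu .$$

A *preconditioner* is a procedure that receives any vector $g$ and returns a vector $h=Hg$. The matrix $H$ may change at every call and may depend on the whole past, including $g$. Only the product is available to the method.

One *iteration* uses one gradient sample and at most one such product. As in [1], the work of building the matrices is not counted, and the problem constants may be used to set parameters.

## 2. Formulation of the methods

### 2.1. Directional condition for preconditioners

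We assume throughout that every returned vector $h=Hg$ satisfies

$$h^\top\nabla^2F(x)\,h\le\hat L\,g^\top h,\qquad \hat\mu\,g^\top\nabla^2F(x)^{-1}g\le g^\top h\qquad\text{for all }x. \tag{C}$$

The first inequality gives $\|h\|\le\hat L\|g\|/\mu$. Hence all iterates below have finite second moments.

**Lemma 1 (Properties of the directional condition).**

1. *The second bound in (2) implies (C).*
2. *Let $0<\tilde\mu\le\tilde L$. Given an arbitrary candidate $h$, keep it if*
$$\tilde\mu\|h\|^2\le g^\top h\quad\text{and}\quad\|g\|^2\le\tilde L\,g^\top h, \tag{4}$$
*and replace it by $g/\tilde L$ otherwise. The result satisfies (C) with $\hat\mu=\mu/\tilde L$ and $\hat L=L/\tilde\mu$.*
3. *Condition (C) implies $\nabla^2F(x)\preceq\hat\kappa\,\nabla^2F(x')$ for all $x,x'$.*

*Proof.* The bound in (2) is equivalent to $\nabla^2F(x)\preceq\hat LH^{-1}$ and $\hat\mu\nabla^2F(x)^{-1}\preceq H$, which proves part 1.

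The vector $g/\tilde L$ satisfies (4). Together with $\mu I\preceq\nabla^2F\preceq LI$, condition (4) gives part 2.

For part 3, the Cauchy–Schwarz inequality and (C) yield $(g^\top h)^2\le\hat L\,(g^\top h)\,g^\top\nabla^2F(x)^{-1}g$. Therefore, for every $g$,

$$\hat\mu\,g^\top\nabla^2F(x')^{-1}g\le g^\top h\le\hat L\,g^\top\nabla^2F(x)^{-1}g .$$

Inverting this matrix inequality finishes the proof. ∎

From now on, $\chi\in[1,\hat\kappa]$ is any number such that

$$\nabla^2F(x)\preceq\chi\,\nabla^2F(x')\qquad\text{for all }x,x'. \tag{5}$$

By Lemma 1, $\chi=\hat\kappa$ is always valid, so (5) is not an additional assumption. For quadratic $F$, one can take $\chi=1$.

### 2.2. Derivation of the magnified method

Given a center $c$ and a magnification $\lambda\ge1$, define

$$\psi(z)=\frac\mu2\|z-c\|^2+\frac{F(c+\lambda(z-c))-F^*}{\chi\lambda^2}. \tag{6}$$

The Hessian of $\psi$ is comparable to that of $F$ for every $\lambda$, so the preconditioner can be used on $\psi$. One oracle call estimates $\nabla\psi$ with variance only $\sigma^2/(\chi\lambda)^2$, so amplifying this error is harmless when $\lambda$ is large.

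Algorithm 1 uses the preconditioner to minimize $\psi$ plus a linear function. The linear function is a weighted sum of ordinary gradient estimates, whose errors are thus averaged in one fixed geometry.

**Algorithm 1.** Pseudocode for the magnified method

Set $R=\lceil16\chi\rceil$, $J=\lceil8\chi\hat\kappa\log(18\chi)\rceil$, $a_i=i/(8\chi^2)$, and $\theta_i=2/(i+1)$.

*Procedure* Epoch$(c,b)$:

1. Set $\lambda=\sqrt{\hat\kappa Rb}$, $u_0=z_0=c$, and $S_0=0$.
2. For $i=1,\dots,R$:
   - Set $w_i=(1-\theta_i)u_{i-1}+\theta_iz_{i-1}$.
   - Let $\bar\upsilon_i$ be the mean of $b$ oracle calls at $w_i$, and set $S_i=S_{i-1}+a_i\bar\upsilon_i$.
   - Starting from $z=z_{i-1}$, repeat $J$ times
   $$g\leftarrow S_i+\mu(z-c)+\frac{\upsilon(c+\lambda(z-c))}{\chi\lambda},\qquad z\leftarrow z-\frac{Hg}{2\hat L}.$$
   - Set $z_i=z$ and $u_i=(1-\theta_i)u_{i-1}+\theta_iz_i$.
3. Return $u_R$.

*Main procedure:*

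1. Set $x=x_0$, $D=\min\{\Delta_0,\ \epsilon/2+5\hat\kappa V\}$, and $Q=\max\{0,\lceil\log_2(D/\epsilon)\rceil\}$.
2. If $D<\Delta_0$, take $\lceil4\hat\kappa\log(2\Delta_0/\epsilon)\rceil$ steps $x\leftarrow x-H\upsilon(x)/\hat L$.
3. For $j=1,\dots,Q$, set $x\leftarrow$ Epoch$(x,b_j)$, where $b_j=1+\lfloor200\cdot2^jV/(RD)\rfloor$.
4. Return $\hat x=x$.

Besides the oracle and the preconditioner, the method needs $O(d)$ memory and $O(d)$ operations per iteration.

### 2.3. Single-loop method using curvature pairs

At iteration $k$, S-BFGS evaluates the same sample at $x_k$ and $x_{k-1}$. This gives $\upsilon_k=\nabla F(x_k)+e_k$ and a curvature pair

$$s_k=x_k-x_{k-1},\qquad y_k=\nabla F(x_k)-\nabla F(x_{k-1})+\zeta_k,$$

where $\zeta_k$ has conditional mean zero. The conditional variance of $y_k$ is the reciprocal of the precision $p_k$ of [1]. For the second method only, we assume that

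$$\mathbb E\big[\|\zeta_k\|^2\,\big|\,\text{past}\big]\le\ell\,\mu\,s_k^\top\big(\nabla F(x_k)-\nabla F(x_{k-1})\big) \tag{7}$$

for some $\ell\ge0$. Additive noise has $\ell=0$. For a mini-batch of $n_b$ independent convex $L_f$-smooth losses, cocoercivity gives (7) with $\ell=L_f/(\mu n_b)$.

**Algorithm 2.** Pseudocode for the single-loop method

1. Choose $\delta\in(0,1/4]$ and an integer $k_0\ge0$. Set
$$\eta=\frac1{\hat L(1+4\ell/\delta^2)},\qquad T=\frac{12}{\eta\hat\mu}+\frac2\delta,\qquad\alpha_k=\frac1{T+\max\{k-k_0,0\}}.$$
2. Let $g_0$ be the mean of $\lceil T\rceil$ oracle calls at $x_0$.
3. For $k=0,1,\dots$, set
$$x_{k+1}=x_k-\eta H_kg_k,\qquad g_{k+1}=(1-\alpha_{k+1})(g_k+y_{k+1})+\alpha_{k+1}\upsilon_{k+1}.$$

## 3. Convergence and cost analysis

Lemma 2 bounds the effect of one preconditioned step for each realization of the noise. Lemma 3 applies this bound to the inner loop of an epoch, and Theorem 1 adds up the epochs. Theorem 2 then treats the single-loop method.

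**Lemma 2 (Preconditioned step).** *Let $\Phi$ be twice differentiable and $\mu$-strongly convex, with minimum $\Phi^*$, and let $K\ge1$. Suppose that $g=\nabla\Phi(x)+e$ and $s$ satisfy*

$$s^\top\nabla^2\Phi(w)\,s\le g^\top s,\qquad g^\top\nabla^2\Phi(w)^{-1}g\le K\,g^\top s\qquad\text{for all }w.$$

*Then*

$$\Phi(x-s)-\Phi^*\le\Big(1-\frac1{4K}\Big)(\Phi(x)-\Phi^*)+\frac{5\|e\|^2}{4\mu}.$$

*After $J$ such steps from $x$, each with $\mathbb E\|e\|^2\le\mu V'$, the expected gap is at most $e^{-J/(4K)}(\Phi(x)-\Phi^*)+5KV'$.*

*Proof.* We have $\mu\|s\|^2\le g^\top s$ and $e^\top s\le\mu\|s\|^2/4+\|e\|^2/\mu$. Taylor's theorem therefore gives

$$\Phi(x-s)\le\Phi(x)-\tfrac12g^\top s+e^\top s\le\Phi(x)-\tfrac14g^\top s+\|e\|^2/\mu .$$

Let $x+u$ be the minimizer. For the Hessian $B$ of $\Phi$ at some intermediate point,

$$\Phi(x)-\Phi^*=-(g-e)^\top u-\tfrac12u^\top Bu\le\tfrac12(g-e)^\top B^{-1}(g-e)\le K\,g^\top s+\|e\|^2/\mu .$$

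Eliminating $g^\top s$ proves the first claim. Summing a geometric series proves the second. ∎

**Lemma 3 (Progress in one epoch).** *Let $\Delta=F(c)-F^*$. Conditionally on the past, the output of* Epoch$(c,b)$ *satisfies*

$$\mathbb E[F(u_R)]-F^*\le\frac\Delta4+\frac{100\,V}{Rb}.$$

*Proof. Step 1: the mirror map.* Define a norm $N$ by

$$N(u)^2=\mu\|u\|^2+\chi^{-2}\sup_x\,u^\top\nabla^2F(x)\,u .$$

Every Hessian of $\psi$ has the form $\mu I+B/\chi$, where $B$ is a Hessian of $F$. By (5),

$$N(u)^2\le u^\top\nabla^2\psi(z)\,u\le\chi N(u)^2\qquad\text{for all }z,u. \tag{8}$$

Clearly $\psi\ge0$ and $\psi(c)\le\Delta$. To bound $\psi(x^*)$, put $u=x^*-c$. Expanding around $x^*$ gives Hessians $B',B''$ of $F$ with

$$\Delta=\tfrac12u^\top B'u,\qquad F(c+\lambda u)-F^*=\tfrac12(\lambda-1)^2u^\top B''u\le\chi\lambda^2\Delta .$$

Since also $\frac\mu2\|u\|^2\le\Delta$, we obtain $\psi(x^*)\le2\Delta$.

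*Step 2: the inner loop.* For $0\le i\le R$, let

$$\Psi_i(z)=\psi(z)+\sum_{j=1}^ia_j\big[F(w_j)+\bar\upsilon_j^\top(z-w_j)\big],$$

with minimizer $z_i^*$ and minimum $\Psi_i^*$. Put $\gamma_i=\Psi_i(z_i)-\Psi_i^*$ and $d_i=z_i-z_{i-1}$. By (8),

$$\tfrac12N(z-z_i^*)^2\le\Psi_i(z)-\Psi_i^*\le\tfrac\chi2N(z-z_i^*)^2. \tag{9}$$

The function $\Psi_i$ is fixed during the $i$th inner loop. The vector $g$ in that loop equals $\nabla\Psi_i(z)$ plus an error of second moment at most $\sigma^2/(\chi\lambda)^2$.

Because $B/\chi\preceq\mu I+B/\chi\preceq2B$, condition (C) shows that $s=Hg/(2\hat L)$ satisfies the hypotheses of Lemma 2 for $\Psi_i$, with $K=2\chi\hat\kappa$. The choices of $J$ and $\lambda$ then give

$$\mathbb E\gamma_i\le\frac{\mathbb E[\Psi_i(z_{i-1})-\Psi_i^*]}{18\chi}+\beta,\qquad\beta=\frac{10V}{\chi Rb}.$$

By (9) and the triangle inequality, $\Psi_i(z_{i-1})-\Psi_i^*\le\chi N(d_i)^2+2\chi\gamma_i$. Substituting and rearranging yields

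$$2\,\mathbb E\gamma_i\le\tfrac18\,\mathbb EN(d_i)^2+\tfrac94\beta,\qquad1\le i\le R. \tag{10}$$

*Step 3: the outer loop.* Let $A_i=a_1+\dots+a_i=i(i+1)/(16\chi^2)$. Then $\theta_i=a_i/A_i$ and $A_i\theta_i^2/2\le1/(8\chi^2)$. Moreover, $u_i-w_i=\theta_id_i$. Taylor's theorem at $w_i$ and convexity give

$$A_iF(u_i)\le A_{i-1}F(u_{i-1})+a_i\big[F(w_i)+\nabla F(w_i)^\top(z_i-w_i)\big]+\tfrac18\big(N(d_i)^2-\mu\|d_i\|^2\big). \tag{11}$$

With $\bar e_i=\bar\upsilon_i-\nabla F(w_i)$, the middle term equals

$$\Psi_i(z_i)-\Psi_{i-1}(z_i)-a_i\bar e_i^\top d_i-a_i\bar e_i^\top(z_{i-1}-w_i).$$

The last summand has mean zero, since $z_{i-1}$ and $w_i$ are determined before $\bar\upsilon_i$ is sampled. The preceding one satisfies

$$-a_i\bar e_i^\top d_i\le\frac\mu8\|d_i\|^2+\frac{2a_i^2}{\mu}\|\bar e_i\|^2,\qquad\text{where }\ \mathbb E\|\bar e_i\|^2\le\frac{\sigma^2}b .$$

Applying (9) to $\Psi_{i-1}$ at $z_i$ and at $z_{i-1}$ gives $\frac14N(d_i)^2\le\Psi_{i-1}(z_i)-\Psi_{i-1}^*+\gamma_{i-1}$. Equivalently,

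$$\Psi_i(z_i)-\Psi_{i-1}(z_i)\le\Psi_i^*-\Psi_{i-1}^*+\gamma_i+\gamma_{i-1}-\tfrac14N(d_i)^2 .$$

Insert these bounds into (11), take expectations, and sum over $i$:

$$A_R\,\mathbb EF(u_R)\le\mathbb E\Psi_R^*-\Psi_0^*+\gamma_0+\sum_{i=1}^R\Big(2\,\mathbb E\gamma_i-\tfrac18\mathbb EN(d_i)^2+\frac{2a_i^2V}b\Big).$$

By Step 1, $\gamma_0-\Psi_0^*\le\psi(c)\le\Delta$. Unbiasedness and convexity give $\mathbb E\Psi_R^*\le\mathbb E\Psi_R(x^*)\le2\Delta+A_RF^*$. Using (10) and $\sum_ia_i^2\le a_RA_R$, we conclude that

$$\mathbb EF(u_R)-F^*\le\frac{3\Delta}{A_R}+\frac{9R\beta}{4A_R}+\frac{2a_RV}b .$$

Since $A_R\ge16$ and $R\le17\chi$, the three terms are at most $\Delta/4$, $24V/(Rb)$, and $73V/(Rb)$, respectively. ∎

**Theorem 1 (Convergence of the magnified method).** *Under the assumptions of Section 1.3 and condition (C), Algorithm 1 returns a point with $\mathbb E[F(\hat x)]-F^*\le\epsilon$ after*

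$$k^*=O\Big(\hat\kappa\log\frac{\Delta_0}\epsilon+\frac{\sigma^2}{\mu\epsilon}+\hat\kappa\chi^2\log(2\chi)\,\log\min\Big\{2\hat\kappa,\frac{\Delta_0}\epsilon\Big\}\Big) \tag{12}$$

*iterations, with an absolute implied constant. The third term is always $O(\hat\kappa^3\log^2(2\hat\kappa))$. It is absorbed by the first term when $\chi=O(1)$.*

*Proof.* Apply Lemma 2 with $\Phi=F$, $s=Hg/\hat L$, and $K=\hat\kappa$. If step 2 of the main procedure is executed, it leaves an expected gap of at most $\epsilon/2+5\hat\kappa V=D$. Otherwise the gap is at most $\Delta_0=D$.

The batch sizes satisfy $100V/(Rb_j)\le2^{-j-1}D$. By Lemma 3 and induction, the expected gap after epoch $j$ is at most

$$\tfrac14\cdot2^{-(j-1)}D+2^{-j-1}D=2^{-j}D .$$

Since $2^{-Q}D\le\epsilon$, the required accuracy is reached.

It remains to count iterations. Let $C=R(J+1)=O(\hat\kappa\chi^2\log(2\chi))$. Epoch $j$ takes $Rb_j+RJ\le C+200\cdot2^jV/D$ iterations. If $Q\ge1$, then $2^Q\le2D/\epsilon$. Hence

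$$k^*\le\lceil4\hat\kappa\log(2\Delta_0/\epsilon)\rceil+800\,V/\epsilon+CQ .$$

The definition of $D$ gives both $Q\le\log_2(2\Delta_0/\epsilon)$ and

$$Q\le\log_2\Big(1+\frac{10\hat\kappa V}\epsilon\Big)\le\log_2(10\hat\kappa C)+\frac{2V}{C\epsilon}.$$

Because $\chi\le\hat\kappa$, we have $\log_2(10\hat\kappa C)=O(\log(2\hat\kappa))$. This proves (12). ∎

Bound (12) does not involve $d$, $L$, $\tilde\mu$, or a modulus of continuity of the Hessian. Curvature pairs allow us to remove $\chi$ as well and to identify the constant in the noise term.

**Theorem 2 (Convergence of the single-loop method).** *Assume in addition (7), and let $c_\delta=(1+\delta)^2/(1-2\delta)$. For every $k\ge0$, the iterates of Algorithm 2 satisfy*

$$\mathbb E[F(x_k)]-F^*\le\tfrac12\big(1+\sqrt{2T\alpha_k}\big)^2\Big(c_\delta\frac{\sigma^2}\mu\alpha_k+e^{-\min\{k,k_0\}/T}\Delta_0\Big). \tag{13}$$

*With $k_0=\lceil T\log(\Delta_0/(\delta\epsilon))\rceil$, the expected gap is at most $\epsilon$ after*

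$$k^*=(1+O(\delta))\frac{\sigma^2}{2\mu\epsilon}+O_\delta\Big((1+\ell)\,\hat\kappa\log\frac{\Delta_0}\epsilon\Big) \tag{14}$$

*iterations, including initialization. The constant in $O_\delta$ depends only on $\delta$.*

*Proof. Step 1: a tilted objective.* Let $w(r)$ minimize $F(w)+r^\top w$, and define

$$G(x,r)=F(x)+r^\top x-\min_w\{F(w)+r^\top w\}.$$

Strong convexity gives $G(x,r)\ge\frac\mu2\|x-w(r)\|^2$ for all $x$. Consequently, for every vector $u$,

$$\min_w\{F(w)+(r+u)^\top w\}\ge\min_w\{F(w)+r^\top w\}+u^\top w(r)-\frac{\|u\|^2}{2\mu},$$

that is,

$$G(x,r+u)\le G(x,r)+u^\top(x-w(r))+\frac{\|u\|^2}{2\mu}. \tag{15}$$

Let $r_k=g_k-\nabla F(x_k)$, and set

$$Y_k=2\,\mathbb EG(x_k,r_k),\qquad Z_k=\mathbb E\|r_k\|^2/\mu,\qquad P_k=\eta\,\mathbb E[g_k^\top H_kg_k].$$

Taking $u=-r_k$ in (15) and using the Cauchy–Schwarz inequality yields

$$\mathbb EF(x_k)-F^*\le\tfrac12\big(\sqrt{Y_k}+\sqrt{Z_k}\big)^2. \tag{16}$$

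The vector $g_k$ is the exact gradient of $G(\cdot,r_k)$ at $x_k$. Thus Taylor's theorem, (C), and $\eta\hat L\le1$ give, for every realization,

$$G(x_{k+1},r_k)\le G(x_k,r_k)-\tfrac\eta2g_k^\top H_kg_k,\qquad2\hat\mu\,G(x_k,r_k)\le g_k^\top H_kg_k. \tag{17}$$

In particular, $P_k\ge\eta\hat\mu Y_k\ge12Y_k/T$.

*Step 2: two recursions.* Write $\alpha=\alpha_{k+1}$. Then

$$r_{k+1}=(1-\alpha)r_k+\xi,\qquad\xi=\alpha e_{k+1}+(1-\alpha)\zeta_{k+1},$$

and $\xi$ has mean zero given the history up to and including $x_{k+1}$. By (7), the mean value theorem, and (C),

$$\mathbb E\|\zeta_{k+1}\|^2/\mu\le\ell\eta\hat LP_k\le\delta^2P_k/4 .$$

Put $\Omega=\mathbb E\|\xi\|^2/\mu$. Young's inequality gives $\Omega\le(1+\delta)\alpha^2V+(1+1/\delta)\delta^2P_k/4$. Since $(1+\delta)^2\le2$,

$$(1+\delta)\Omega\le(1+\delta)^2\alpha^2V+\tfrac\delta2P_k. \tag{18}$$

We have $Z_{k+1}=(1-\alpha)^2Z_k+\Omega$. Next, apply (15) at $(x_{k+1},r_k)$ with $u=-\alpha r_k+\xi$. The term linear in $\xi$ has mean zero, and (17) gives

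$$2\|r_k\|\,\|x_{k+1}-w(r_k)\|\le\|r_k\|^2/\mu+2G(x_k,r_k).$$

It follows that

$$Y_{k+1}\le(1+\alpha)Y_k-P_k+(\alpha+\alpha^2)Z_k+\Omega .$$

Let $W_k=Z_k+\delta Y_k$. Using (18), $P_k/2\ge6Y_k/T$, and $\alpha\le1/T\le\delta/2$, we obtain

$$W_{k+1}\le\big(1-2(1-\delta)\alpha\big)W_k+(1+\delta)^2\alpha^2V, \tag{19}$$

$$Y_{k+1}\le(1-5/T)Y_k+2\alpha Z_k+2\alpha^2V. \tag{20}$$

*Step 3: solving the recursions.* Define $U_k=c_\delta V\alpha_k+\Delta_0\prod_{j=1}^k(1-\alpha_j)$. We claim that

$$W_k\le U_k,\qquad Y_k\le2T\alpha_kU_k. \tag{21}$$

The initialization gives $Z_0\le V/T$. Inequality (15) with $r=0$ and $u=r_0$ gives $Y_0\le2\Delta_0+Z_0$. Thus (21) holds for $k=0$.

For the induction step, note that

$$(1-\alpha)\alpha_k\le\alpha\le\alpha_k,\qquad1-2(1-\delta)\alpha\le(1-\alpha)\big(1-(1-2\delta)\alpha\big).$$

Hence (19) implies

$$W_{k+1}\le c_\delta V\alpha\big(1-(1-2\delta)\alpha\big)+(1+\delta)^2\alpha^2V+\Delta_0\prod_{j=1}^{k+1}(1-\alpha_j)=U_{k+1}.$$

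Moreover, $Z_k\le U_k$, $\alpha V\le U_k$, and $\alpha_{k+1}U_{k+1}\ge(1-1/T)^2\alpha_kU_k$. Hence (20) implies

$$Y_{k+1}\le(2T-6)\alpha_kU_k\le2T\alpha_{k+1}U_{k+1}.$$

This proves (21), and (13) follows from (16).

For the stated $k_0$ and $k-k_0\ge2T/\delta^2$, the right-hand side of (13) is at most

$$\tfrac12(1+\delta)^2\Big(\frac{c_\delta V}{k-k_0}+\delta\epsilon\Big).$$

This is at most $\epsilon$ once $k-k_0\ge(1+O(\delta))V/(2\epsilon)$. Since $T=O_\delta((1+\ell)\hat\kappa)$, we obtain (14). ∎

**Corollary 1 (S-BFGS without eigenvalue bounds).** *Generate the matrices by S-BFGS or L-S-BFGS with any parameters, and pass each product through the test (4). Then Theorem 1, and Theorem 2 under (7), hold with $\hat\kappa=L\tilde L/(\mu\tilde\mu)$.*

*Proof.* Apply part 2 of Lemma 1. ∎

The eigenvalue bounds in [1, Corollary 1] depend on the sample path and on the number of iterations, whereas Corollary 1 needs no such bounds. The test costs $O(d)$ operations. It makes the preconditioner depend on the current sample, which (C) permits.

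The discussion following [1, Theorem 1] describes a trade-off between reducing $\hat\kappa$ and amplifying the noise. In (12) and (14), the noise term is the same for every preconditioner satisfying (C), so this trade-off does not appear.

## 4. Worst-case examples

The first example shows that iteration (1) cannot attain the bounds of Section 3. The other two give lower bounds for general methods. All three are quadratic with additive noise, so $\chi=1$ and $\ell=0$.

### 4.1. Quadratic problem for preconditioned SGD

Let $F(x)=\frac\mu2\|x\|^2$ on $\mathbb R^2$, with $F(x_0)=\Delta_0$ and independent errors distributed as $\mathcal N(0,\frac{\sigma^2}2I)$. Let $\Pi_k$ be the orthogonal projector onto a line through the origin containing $x_k$, and set

$$H_k=\mu^{-1}\big(\Pi_k+\hat\kappa(I-\Pi_k)\big).$$

These matrices satisfy (2) with $\hat\mu=1$, $\hat L=\hat\kappa$, and $\tilde\mu=\mu/\hat\kappa$.

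**Proposition 1.** *Run (1) on this problem with any deterministic step sizes and batch sizes, using $n$ samples in total. Let $\hat x$ be any affine combination of the iterates with deterministic weights. If $\mathbb EF(\hat x)\le\epsilon$, then $n\ge\hat\kappa^2\sigma^2/(8\mu\epsilon)$.*

*Proof.* Since $H_k\nabla F(x_k)=x_k$, we have $x_{k+1}=(1-\eta_k)x_k+\eta_k(-H_ke_k)$. Thus $\hat x$ is a deterministic affine combination of $x_0$ and the vectors $-H_ke_k$, which are orthogonal in $L^2$.

With batch size $n_k$, we have $\mathbb EF(-H_ke_k)=(1+\hat\kappa^2)V/(4n_k)$. The weights sum to one, so the Cauchy–Schwarz inequality gives

$$\mathbb EF(\hat x)\ge\Big(\frac1{\Delta_0}+\frac{4n}{(1+\hat\kappa^2)V}\Big)^{-1}.$$

The claim follows from $\epsilon\le\Delta_0/2$. ∎

On this problem, both of our methods therefore need a factor of order $\hat\kappa^2$ fewer samples than (1) as $\epsilon\to0$.

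### 4.2. Quadratic problems for general methods

We now consider all methods that are deterministic functions of the answers they receive. The dimension and $L$ are unrestricted, as they are in (12).

Part 1 below extends the classical construction with tridiagonal matrices and a resisting oracle [18, 19] to preconditioner calls, in the spirit of [13]. Part 2 is classical and is included for comparison.

**Proposition 2.** *Fix $\mu$, $\sigma$, $\Delta_0$, $\hat\mu$, and $\hat L$, with $\hat\kappa\ge2$. Suppose that a method attains expected gap $\epsilon$, within a fixed budget, on every problem and preconditioner with these constants.*

1. *Its budget of gradient evaluations plus preconditioner calls is at least $\frac{\hat\kappa}4\log(\Delta_0/\epsilon)-1$.*
2. *Its budget of samples is at least $\frac{\sigma^2}{2\mu\epsilon}\big(1-\pi^2\epsilon/\Delta_0\big)$, even if each sample may be evaluated at several points.*

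*Proof.* For part 1, let $n$ be the budget. Take exact gradients, $x_0=0$, $d=2n+3$, and $q=\sqrt{1-1/\hat\kappa}$.

The matrix $\Sigma=(q^{|i-j|})_{i,j\le d}$ is the covariance of a stationary Gaussian Markov chain $X_1,\dots,X_d$, and its inverse is tridiagonal. Put $t=\mu\|\Sigma\|$ and $B=t\Sigma^{-1}\succeq\mu I$. Define

$$F_0(x)=\tfrac12x^\top Bx-\sqrt{2t\Delta_0}\;x^{(1)},$$

where $x^{(1)}$ is the first coordinate. The minimum of $F_0$ is $-\Delta_0$.

For $m<d$, let $B_m$ be the leading $m\times m$ block of $B$. Then $tB_m^{-1}$ is the covariance of $(X_1,\dots,X_m)$ given the remaining variables, or equivalently given $X_{m+1}$. For $g$ supported on the first $m$ coordinates, this yields

$$t\,g^\top B_m^{-1}g=g^\top\Sigma g-q^2\operatorname{Cov}(g^\top X,X_m)^2\ge(1-q^2)\,g^\top\Sigma g=\frac t{\hat\kappa}\,g^\top B^{-1}g. \tag{22}$$

Therefore $h=\hat LB_m^{-1}g$, padded with zeros, satisfies (C). The first equality in (22), applied to the first coordinate vector, shows that every point supported on the first $m$ coordinates has gap at least $q^{2m}\Delta_0$.

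Let $F(x)=F_0(O^\top x)$, where the columns of the orthogonal matrix $O$ are fixed in order during the run, starting with one arbitrary column. Whenever the method submits a point, a vector, or its output, fix one more column so that the submission lies in the span of the fixed columns. Then answer as follows.

- For a gradient evaluation, fix one further column. Since $B$ is tridiagonal, the gradient is now determined.
- For a preconditioner call, return $\hat LB_m^{-1}g$ in the coordinates of the $m$ fixed columns.

These answers are consistent with every completion of $O$. On inputs not arising in this run, let the preconditioner return $\hat L(\nabla^2F)^{-1}g$.

The output lies in the span of the first $2n+2$ columns. Hence

$$\epsilon\ge(1-1/\hat\kappa)^{2n+2}\Delta_0\ge e^{-4(n+1)/\hat\kappa}\Delta_0,$$

which proves part 1.

For part 2, take $d=1$, $x_0=0$, $H=\hat\mu/\mu$, and $F(x)=\frac\mu2(x-x^*)^2$ with $|x^*|\le a=\sqrt{2\Delta_0/\mu}$. Let the errors be additive and distributed as $\mathcal N(0,\sigma^2)$. Wherever they are evaluated, $n$ samples amount to $n$ independent $\mathcal N(x^*,\sigma^2/\mu^2)$ observations. For this model, the van Trees inequality [20] with a squared-cosine prior gives

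$$\sup_{|x^*|\le a}\mathbb E(\hat x-x^*)^2\ge\Big(\frac{n\mu^2}{\sigma^2}+\frac{\pi^2}{a^2}\Big)^{-1}$$

for every estimator $\hat x$. The left-hand side is at most $2\epsilon/\mu$, and rearranging proves part 2. ∎

## 5. Conclusion

We have replaced the multiplicative complexity bound of [1] by an additive one, using the same gradient oracle and a weaker condition on the preconditioners. Under this condition, and for $\epsilon/\Delta_0$ below an absolute constant, the optimal complexity is

$$\Theta\Big(\hat\kappa\log\frac{\Delta_0}\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big)$$

in each of the following cases:

- the tolerance satisfies $\sigma^2/(\mu\epsilon)\ge\hat\kappa^3\log^2(2\hat\kappa)$;
- the Hessian varies by at most a constant factor;
- curvature pairs with $\ell=O(1)$ are available.

In the last case, the constant $1/2$ in the noise term is also sharp.

We have not determined whether the third term in (12) is necessary outside these cases. At moderate accuracy, it can exceed (3). Both methods also require bounds on the problem constants, and we have neither optimized their numerical factors nor tested them experimentally.
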